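# The Least Side Information Needed to Compute and Approximate Capacity-Achieving Input Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** No Turing machine computes a capacity-achieving input distribution of every discrete memoryless channel from approximations of its transition probabilities. This paper determines how much information is missing. The machine receives a hint, one of finitely many values chosen depending on the channel, and it may err or run forever if the hint is wrong. For $n\ge3$ inputs, $m\ge2$ outputs, and $r=\min\{m,n\}$, it is shown that computing an optimal input to arbitrary precision requires exactly $2+(r-1)(2n-r-2)/2$ hint values. If the machine tosses coins instead, its best worst-case success probability is $(1+o(1))/(r\ln n)$ as $n\to\infty$. For a fixed $\ell_1$-error $\varepsilon\in(0,2)$, a hint of $\log_2\ln n+O(1)$ bits is necessary and sufficient. More precisely, the unmodified Blahut-Arimoto algorithm has a stopping criterion that uses at most $1+(\ln n)/L(\varepsilon)$ hint values, where $L$ is the tight Pinsker bound. For $m\ge(\ln n)/L(\varepsilon)$ and $n\to\infty$, this number is asymptotically optimal among all algorithms, and guessing the hint is an asymptotically optimal randomized algorithm.

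**Index Terms.** Capacity-achieving input distribution, Blahut-Arimoto algorithm, stopping criterion, Turing machine, discrete advice, randomized computation.

## I. Introduction

The capacity of a discrete memoryless channel (DMC) is the maximum of the mutual information over all input distributions [1]. The algorithm of Arimoto [2] and Blahut [3] approximates this maximum with a certified error. Its iterates also converge to a maximizer, but the known convergence rates depend on the channel and on the degeneracy of its optimum, cf. [4].

Boche, Schaefer, and Poor [5] showed that no change of algorithm removes this difficulty. With at least three inputs and two outputs, no function that assigns an optimal input to each channel is computable, and none can be computed within a uniform $\ell_1$-error below $1/2$. In particular, the Blahut-Arimoto iterates have no computable stopping criterion. Lee, Boche, and Kutyniok [6] found the same obstruction in other optimization problems; see also [7].

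These results do not say how large the obstruction is. An optimal input can be computed once a minimal support is known, but there are exponentially many possible supports. It is conceivable that a machine needs about that much help, and it is also conceivable that one bit is enough.

Computable analysis offers a way to pose this question. Ziegler [8] measures non-computability by the least number of values of a discrete *advice*, here called a hint, and determines it for several problems in linear algebra. The measure is related to Hertling's levels of discontinuity [9]. Pauly [10] classified the non-computability of bimatrix Nash equilibria, and Brattka, Gherardi, and Hölzl [11] studied the success probabilities of randomized machines for such problems. To the best of our knowledge, neither measure has been determined for capacity-achieving inputs.

In this paper, we determine both. Let the channel have $n\ge3$ inputs and $m\ge2$ outputs, and let $r=\min\{m,n\}$. Let $L(\varepsilon)$ be the least divergence between distributions at $\ell_1$-distance at least $\varepsilon$. The results are as follows, with asymptotics for $n\to\infty$.

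| Task | Least number of hint values | Best success probability without a hint |
|---|---|---|
| Arbitrary precision | $2+\frac{(r-1)(2n-r-2)}{2}$ | $\frac{1+o(1)}{r\ln n}$ |
| Fixed error $\varepsilon\in(0,2)$, $m\ge\frac{\ln n}{L(\varepsilon)}$ | $(1+o(1))\frac{\ln n}{L(\varepsilon)}$ | $(1+o(1))\frac{L(\varepsilon)}{\ln n}$ |

For smaller $m$, the second row holds up to factors that depend only on $\varepsilon$. The results of [5] correspond to the statement that one hint value is not enough. The second row is attained by the Blahut-Arimoto algorithm itself: all it lacks is a coarse quantization of the entropy of its limit.

The exact count rests on a bound for chains of degenerating matrices, obtained from the dimension of a flag variety, and on a family of channels that attains it. Three further ingredients adapt known ideas. The invariant behind the stopping criterion is an instance of the implicit bias of mirror descent [12]. The randomized algorithm uses a weight potential as in the weighted majority algorithm [13]. The covering lemma for the sharp approximation bound is in the spirit of Dyer, Füredi, and McDiarmid [14].

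Section II gives the computability framework and Section III the system model. Section IV treats computation to arbitrary precision, and Section V treats approximation. Section VI concludes the paper.

### Notation

Information quantities are in nats. $\mathcal P(\mathcal X)$ is the set of distributions on $\mathcal X$, and $\mathcal{CH}$ is the set of channels from $\mathcal X$ to $\mathcal Y$. We write $H$ for entropy, $D(\cdot\Vert\cdot)$ for divergence, and $d(\gamma\Vert\beta)$ for binary divergence. Norms and distances are taken in $\ell_1$. For a matrix $A$ with columns indexed by $\mathcal X$ and for $S\subseteq\mathcal X$, the submatrix $A_S$ consists of the columns in $S$.

## II. Computability Framework

We use the standard notions of computable analysis [15].

**Definition 1.** A *description* of a real vector or matrix is a program that, on input $N\in\mathbb N$, prints a rational approximation with error at most $2^{-N}$. An object with a description is *computable*. A sequence of such objects is *computable* if descriptions of its members can be computed from their indices.

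A statement is *semi-decidable* if some algorithm halts exactly when it is true. We need three classical facts.

- **Recursion theorem** [16]. A program may be constructed so that it has access to its own code.
- **Tarski-Seidenberg theorem** [17]. First-order statements about the ordered field of reals with rational coefficients are decidable.
- **Kernels of known dimension** [18]. From approximations of a real matrix together with its rank, one can compute a basis of its kernel, and hence the orthogonal projection onto the kernel.

## III. System Model and Blahut-Arimoto Algorithm

### A. Communication System Model

Throughout, $|\mathcal X|=n\ge3$, $\mathcal Y=\{1,\dots,m\}$ with $m\ge2$, and $r=\min\{m,n\}$. A channel $W$ has rows $W_x=W(\cdot|x)$. Its capacity and its set of optimal inputs are
$$C(W)=\max_pI(p,W),\qquad \mathcal P_{\rm opt}(W)=\{p:I(p,W)=C(W)\}.$$
All optimal inputs induce the same output distribution $q_*$, by strict concavity of the entropy. Whenever the terms are finite,
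$$\sum_xp(x)D(W_x\Vert q)=I(p,W)+D(pW\Vert q).\tag{1}$$

A machine receives a description of $W$ and prints a finite or infinite sequence $p^{(0)},p^{(1)},\dots$ of rational probability vectors.

**Definition 2.** A run *solves $W$ with error $0$* if it prints an infinite sequence and some $p\in\mathcal P_{\rm opt}(W)$ satisfies $\|p^{(N)}-p\|\le2^{-N}$ for all $N$. It *solves $W$ with error $\varepsilon>0$* if it prints $p^{(0)}$ and $\operatorname{dist}(p^{(0)},\mathcal P_{\rm opt}(W))<\varepsilon$.

**Definition 3.** Let $0\le\varepsilon<2$.

1. $\kappa_\varepsilon(n,m)$ is the least $k$ for which there is a machine with an additional input $j\in\{1,\dots,k\}$, the *hint*, such that every computable $W$ has a hint with which the machine solves $W$ with error $\varepsilon$ from every description.
2. $\pi_\varepsilon(n,m)$ is the supremum of all $s$ for which some machine with fair coins and no hint solves every computable $W$, from every description, with error $\varepsilon$ and probability at least $s$.

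Nothing is required of a run with a wrong hint or unlucky coins. Guessing the hint shows that $\pi_\varepsilon\ge1/\kappa_\varepsilon$.

**Remark 1.** Our algorithms use a description only to obtain approximations, so they apply to all real channels given by an oracle. Our lower bounds allow the machine to inspect the program and allow the hint to depend on it. They use only channels with positive entries.

Let $A(W)$ be the $m\times n$ matrix whose column $x$ is
$$\Big(\big(W(y|x)-q_*(y)\big)_{y<m},\ \ H(W_x)-H(q_*)+C(W)\Big).$$

**Lemma 1.**

(a) *For a rational polytope in $\mathcal{CH}\times\mathcal P(\mathcal X)$, it is semi-decidable that it contains no pair $(V,p)$ with $p\in\mathcal P_{\rm opt}(V)$.*

(b) *Given $W$, a computable continuous function $f$ on $\mathcal P(\mathcal X)$, and a rational $c$, it is semi-decidable that $f<c$ on $\mathcal P_{\rm opt}(W)$. If $f$ is constant on $\mathcal P_{\rm opt}(W)$, its value there can be computed. In particular, a unique optimal input can be computed.*

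(c) *$A(W)$ can be computed from $W$, and*
$$\mathcal P_{\rm opt}(W)=\{p\in\mathcal P(\mathcal X):A(W)p=0\}.$$
*If $C(W)>0$, then $A(W)$ has no zero column.*

*Proof.* Extrema of computable continuous functions over rational polytopes are computable [15]. Hence $C(V)-I(p,V)$ is a computable continuous function, and (a) asks whether its minimum is positive.

For (b), search for a subdivision of $\mathcal P(\mathcal X)$ into rational polytopes on each of which either $I(\cdot,W)<C(W)$ or $f<c$. By compactness, one exists exactly when the statement is true. Applying this to $f$ and $-f$ gives the remaining claims.

By (b), $q_*$ and hence $A(W)$ can be computed. The formula for $\mathcal P_{\rm opt}(W)$ follows from $I(p,W)=H(pW)-\sum_xp(x)H(W_x)$. A zero column means that $W_x=q_*$ and $C(W)=0$. ∎

### B. Blahut-Arimoto Algorithm

Starting from the uniform distribution $p_0$, the algorithm sets $q_t=p_tW$ and
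$$p_{t+1}(x)=\frac{p_t(x)\exp D(W_x\Vert q_t)}{Z_t},\tag{2}$$
where $Z_t$ is the normalizing constant. The sequence $(p_t)$ converges to some $p_\infty\in\mathcal P_{\rm opt}(W)$; see [19, Ch. 8].

Each $p_t$ is positive and can be computed from $W$. Vanishing output probabilities cause no difficulty: since $W(y|x)\le q_t(y)/p_t(x)$, the corresponding term of the divergence tends to zero effectively with $q_t(y)$.

## IV. Computability of an Optimal Input Distribution with Side Information

> **Question 1:** How many hint values does a Turing machine need to compute an optimal input distribution? How likely is it to succeed with coins in place of a hint?

Put
$$\Delta=\sum_{i=2}^r(n-i)=\frac{(r-1)(2n-r-2)}2 .$$

**Theorem 1.** *For all $n\ge3$ and $m\ge2$,*
$$\kappa_0(n,m)=\Delta+2 .$$
*With $\Delta+2$ hint values one can even compute the function $p\mapsto\operatorname{dist}(p,\mathcal P_{\rm opt}(W))$.*

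**Theorem 2.** *For all $n\ge3$ and $m\ge2$, with $K=\lceil\ln n\rceil$,*
$$r(\ln n-3)\le\frac1{\pi_0(n,m)}\le e^{1/K}\big(1+r\ln(nK)\big).$$
*Hence $\pi_0(n,m)=(1+o(1))/(r\ln n)$ as $n\to\infty$, uniformly in $m$.*

The lower bounds are proved in Section IV-B and the upper bounds in Sections IV-C and IV-D.

**Corollary 1.** *The least number of hint values for which the Blahut-Arimoto algorithm can be stopped within any prescribed distance $2^{-N}$ of $\mathcal P_{\rm opt}(W)$, with a hint independent of $N$, is at most $\Delta+2$.*

*Proof.* The numbers $\operatorname{dist}(p_t,\mathcal P_{\rm opt}(W))$ can be computed with the hint of Theorem 1, and they tend to zero. ∎

### A. Preliminary Considerations

We first construct channels with prescribed optimal sets. Let $q$ be uniform on $\mathcal Y$ and let $\delta_y$ be the unit vectors of $\mathbb R^m$. Put
$$e_i=\delta_i-\delta_{i+1},\qquad E_i=\operatorname{span}(e_1,\dots,e_i),\qquad 1\le i<m.$$

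Let $0<\rho<\ln\frac m{m-1}$. The divergence from $q$ increases strictly along rays from $q$, and it exceeds $\rho$ on the boundary of the simplex. So each nonzero $v\in E_{m-1}$ has a unique $\tau(v)>0$ with
$$D\big(q+\tau(v)v\,\Vert\,q\big)=\rho .$$
The function $\tau$ is continuous and computable.

A *configuration* consists of a rational $\rho$, nonzero rational vectors $v_x\in E_{m-1}$, and rational numbers $\mu_x\in(0,1]$, such that the cone
$$\mathcal C=\Big\{c\in\mathbb R_{\ge0}^{\mathcal X}:\ \sum_xc_xv_x=0,\ \ c_x=0\text{ whenever }\mu_x<1\Big\}$$
is not $\{0\}$. Its channel is $W_x=q+\mu_x\tau(v_x)v_x$. Unless stated otherwise, $\mu_x=1$.

**Lemma 2.** *An input $p$ is optimal for this channel if and only if $(p(x)\tau(v_x))_x\in\mathcal C$.*

*Proof.* We have $D(W_x\Vert q)\le\rho$, with equality exactly when $\mu_x=1$. By (1), $I(p,W)\le\rho$, with equality exactly when $pW=q$ and $p$ is supported on the inputs with $\mu_x=1$. This is the stated condition, and it can be met because $\mathcal C\ne\{0\}$. ∎

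All our lower bounds come from repeated small perturbations, each of which invalidates a share of the answers given so far.

**Definition 4.** An *$\varepsilon$-ladder* with rational *gains* $\theta_1,\dots,\theta_T\in[0,1]$ consists of computable sequences of channels $\mathcal G_0,\dots,\mathcal G_T$ with the following property. From the index of any $W$ in $\mathcal G_{t-1}$, $1\le t\le T$, one can compute a rational $\eta>\varepsilon$ such that, for every $\delta>0$, there are *successors* $W'_1,\dots,W'_l$ in $\mathcal G_t$, $l\ge1$, for which:

- all successors are within distance $\delta$ of $W$;
- every $p\in\mathcal P(\mathcal X)$ satisfies $\operatorname{dist}(p,\mathcal P_{\rm opt}(W'_i))>\eta$ for at least $\theta_tl$ indices $i$.

**Lemma 3.** *If such a ladder exists, then*
$$\frac1{\pi_\varepsilon}\ge1+\sum_t\theta_t,\qquad\kappa_\varepsilon\ge1+|\{t:\theta_t>0\}| .$$

*Proof.* Suppose that a machine succeeds on every description with probability greater than a rational $s>0$. By the recursion theorem, we may construct a description $e$ that simulates the machine on $e$.

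The construction maintains a level $t$, a channel $W$ in $\mathcal G_t$, an open rational box $\mathcal B$ containing $W$, and a set $\mathcal R$ of *refuted* coin sequences. The set $\mathcal R$ is determined by finitely many tosses, and its runs fail for every channel in $\mathcal B$. Initially $t=0$ and $\mathcal R=\emptyset$.

At stage $N$, shrink $\mathcal B$ around $W$ to diameter below $2^{-N}$, and let its center be the $N$th approximation printed by $e$. If $t<T$, compute $\eta$ and simulate all runs for $N$ steps. Call a run *committed* if it has printed $p^{(N_0)}$. Here $N_0=0$ if $\varepsilon>0$, and $N_0$ is the least nonnegative integer with $2^{-N_0}\le\eta$ if $\varepsilon=0$. A committed run fails for $V$ whenever
$$\operatorname{dist}\big(p^{(N_0)},\mathcal P_{\rm opt}(V)\big)>\eta.\tag{3}$$

If the committed runs outside $\mathcal R$ have probability below $s$, go to the next stage. Otherwise, averaging over successors in $\mathcal B$ gives a channel $W'$ in $\mathcal G_{t+1}$ for which such runs of total probability at least $\theta_{t+1}s$ satisfy (3). Only finitely many printed vectors are involved, and the set of optimal pairs $(V,p)$ is closed. So (3) persists on a closed box around $W'$ inside $\mathcal B$. By Lemma 1(a), a search finds such a channel, box, and set of runs. Pass to this channel and the interior of this box, add the runs to $\mathcal R$, and increase $t$.

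Every stage terminates and the boxes are nested. Hence $e$ describes the channel at the last level reached. The successful runs for this channel lie outside $\mathcal R$ and have probability greater than $s$. If the last level were below $T$, these runs would eventually commit and force another step. So level $T$ is reached, and $s+s\sum_t\theta_t\le1$.

For a machine with $k$ hint values, replace the coin sequences by the hints. Take a step as soon as one unrefuted hint has committed, and refute it if the gain is positive. Again level $T$ is reached. One hint is refuted for each positive gain, and the correct hint is never refuted. ∎

### B. Lower Bounds in Theorems 1 and 2

We construct a $0$-ladder. The sequence $\mathcal G_t$ enumerates all outcomes of the first $t$ steps below, with rational parameters, each indexed by its history. The starting channel has all rows equal to $q$.

**First step.** Split $\mathcal X$ into two *groups* $\mathcal X_-$ and $\mathcal X_+$, of sizes $n_-=\lfloor n/3\rfloor$ and $n_+=n-n_-$. Put $v_x=\pm e_1$ on $\mathcal X_\pm$. For small $\rho$ the channel is arbitrarily close to the starting one.

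By symmetry $\tau(e_1)=\tau(-e_1)$, so optimal inputs give $\mathcal X_-$ mass $1/2$. Every $p$ has $p(\mathcal X_-)\le1/3$ for some choice of $\mathcal X_-$, and it is then at distance at least $1/3$ from the optimal set. Taking all choices as successors gives a positive gain with $\eta=1/4$.

**Phases.** The remaining steps form phases $\sigma=2,\dots,r$. At the start of phase $\sigma$, all $v_x$ lie in $E_{\sigma-1}$ and all $\mu_x$ equal $1$. Phase $2$ starts with the two groups above.

At the start of a phase $\sigma\ge3$, there are $\sigma-1$ *base* inputs whose vectors form a basis of $E_{\sigma-1}$. The other $n-\sigma+1$ inputs form a single group, and their vectors have strictly negative coordinates in this basis. In every phase, each nonzero element of $\mathcal C$ has positive weight on each group.

**Removal steps.** To *remove* an input $x$ in phase $\sigma$, choose a small rational $\alpha>0$. If $\sigma<m$, replace $v_x$ by $v_x+\alpha e_\sigma$. If $\sigma=m$, set $\mu_x=1-\alpha$. Either operation forces $c_x=0$. As long as every group keeps a member, Lemma 2 shows that the new optimal set is the nonempty face $\{p(x)=0\}$ of the old one.

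Suppose that a group has $l\ge2$ remaining members. The successors are obtained by removing one of them. By Lemma 1(b), we can find a rational $b>0$ such that all optimal inputs give these members total mass at least $b$. Put $\eta=b/(l+2)$ and consider any $p$.

- If $p(x)>\eta$ for some remaining member $x$, then removing $x$ puts the optimal set at distance greater than $\eta$ from $p$.
- Otherwise, the distance is at least $b-l\eta>\eta$ for every successor.

So this step has gain $1/l$. We repeat it, one group after the other, until each group has one member. This takes $n-\sigma$ steps in phase $\sigma$.

**Change of phase.** Let $\sigma<r$. At the end of phase $\sigma$, the inputs that were not removed form a set $S$ of size $\sigma$. Their vectors span $E_{\sigma-1}$ and satisfy a relation $\sum_{x\in S}c_xv_x=0$ with all $c_x>0$.

Choose $x_0\in S$ and replace $v_{x_0}$ by $v_{x_0}-\beta e_\sigma$, with $\beta>0$ small and rational. The resulting vectors $v'_x$, $x\in S$, form a basis of $E_\sigma$, and
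$$e_\sigma=-\frac1{\beta c_{x_0}}\sum_{x\in S}c_xv'_x .$$
A removed input has a vector $w+\alpha e_\sigma$, where $\alpha>0$ and $w$ is a combination of the unchanged vectors $v_x$, $x\in S\setminus\{x_0\}$. For all sufficiently small $\beta$, its coordinates in the new basis are therefore strictly negative. We admit only such $\beta$.

Phase $\sigma+1$ can now start with base $S$, and all removed inputs return as the new group. This step is assigned gain $0$.

**Counting.** There are $1+\Delta$ steps with positive gain, so Lemma 3 gives $\kappa_0\ge\Delta+2$.

A group of size $l$ contributes $\sum_{i=2}^l1/i\ge\ln(l+1)-1$ to the sum of the gains. There are $r$ groups in total. Since $n_-+1\ge n/3$ and $n_++1\ge2n/3$,
$$\frac1{\pi_0}\ge1+\ln\frac{2n^2}9+\sum_{\sigma=3}^r\ln(n-\sigma+2)-r\ \ge\ 1+\ln\frac29+\ln\frac{n!}{(n-r)!}-r .$$
Finally, $n!/(n-r)!\ge(n!)^{r/n}\ge(n/e)^r$, which gives $1/\pi_0\ge r(\ln n-3)$. ∎

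### C. Upper Bound in Theorem 1

One hint value announces that $C(W)=0$, in which case every input is optimal. Otherwise $A=A(W)$ belongs to the variety $\mathcal M$ of complex $m\times n$ matrices without a zero column. For $A\in\mathcal M$, define its *profile* by
$$\nu_A(S)=\max\{\dim\ker A_S-1,\,0\},\qquad S\subseteq\mathcal X .$$
The profile does not distinguish kernels of dimension zero and one. This is what makes the count tight, and the next lemma shows that nothing is lost.

**Lemma 4.** *From $W$ and $\nu_{A(W)}$ one can compute $\operatorname{dist}(\cdot,\mathcal P_{\rm opt}(W))$ and an optimal input.*

*Proof.* For each $S$ with $\nu_A(S)\ge1$, the rank of $A_S$ is known, so the orthogonal projection $\Pi_S$ onto its kernel can be computed. Enumerate the rational vectors $y$ for which $\Pi_Sy$ is strictly positive, and normalize the vectors $\Pi_Sy$. By Lemma 1(c), this lists optimal inputs.

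If $\mathcal P_{\rm opt}(W)$ is not a singleton, the list is dense in it. Indeed, let $S$ be the union of all optimal supports. Then $\dim\ker A_S\ge2$, and the optimal inputs that are positive on $S$ are dense.

To approximate $\operatorname{dist}(p,\mathcal P_{\rm opt}(W))$, run two searches in parallel. The first takes upper bounds from the list and lower bounds from Lemma 1(b), until they are close. The second uses Lemma 1(b) to look for a small ball containing $\mathcal P_{\rm opt}(W)$. Either outcome gives a correct approximation. The first search terminates if the set is not a singleton, and the second terminates if it is.

Now choose rational distributions $p^{(N)}$ successively, with $\operatorname{dist}(p^{(N)},\mathcal P_{\rm opt}(W))<2^{-N-2}$ and, for $N\ge1$, $\|p^{(N)}-p^{(N-1)}\|<2^{-N}$. This sequence solves $W$ with error $0$. ∎

It remains to recover the profile from $\Delta+1$ hint values. Each $\nu_A(S)$ is upper semicontinuous in $A$ for the Zariski topology. On an irreducible closed set $Y\subseteq\mathcal M$, the profile therefore has a generic value $\nu_Y$, and
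$$Y^-=\{A\in Y:\nu_A\ne\nu_Y\}$$
is a proper closed subset.

**Lemma 5.** *Let $Y_0\subset\dots\subset Y_j$ be nonempty irreducible closed subsets of $\mathcal M$ with $\nu_{Y_i}\ne\nu_{Y_{i+1}}$ for all $i<j$. Then $j\le\Delta$.*

The proof is given in Appendix A.

Put $\mathcal Z_0=\mathcal M$, and let $\mathcal Z_{j+1}$ be the union of the sets $Y^-$ over the irreducible components $Y$ of $\mathcal Z_j$. Every component of $\mathcal Z_{j+1}$ lies in some $Y^-$, so its generic profile differs from $\nu_Y$. Lemma 5 therefore gives $\mathcal Z_{\Delta+1}=\emptyset$. The sets $\mathcal Z_j$ are closed and invariant under all automorphisms of $\mathbb C$. They are thus defined by polynomials with rational coefficients, which we build into the machine.

The hint is the index $j\in\{0,\dots,\Delta\}$ with $A\in\mathcal Z_j\setminus\mathcal Z_{j+1}$. Some Euclidean neighborhood of $A$ misses $\mathcal Z_{j+1}$ and all components of $\mathcal Z_j$ that do not contain $A$. Any $A'\in\mathcal Z_j$ in this neighborhood shares a component $Y$ with $A$, so $\nu_{A'}=\nu_Y=\nu_A$.

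The machine computes smaller and smaller rational boxes containing $A$. For each box it decides, by the Tarski-Seidenberg theorem, whether the profile is constant on the real points of $\mathcal Z_j$ in the box. This eventually holds, and the constant is $\nu_A$. Lemma 4 completes the proof of Theorem 1. ∎

### D. Upper Bound in Theorem 2

Call a nonempty set $S\subseteq\mathcal X$ *sufficient* if the channel restricted to the inputs in $S$ has capacity $C(W)$. Insufficiency is semi-decidable.

A minimal sufficient set supports exactly one optimal input. If it supported two, then by Lemma 1(c) the line through them would contain an optimal input with smaller support. Its rows are also linearly independent. A relation $\sum_{x\in S}c_xW_x=0$ implies $\sum_xc_x=0$, and $I(\cdot,W)$ is affine in the direction $c$. It would thus be constant along this direction through the optimum, which has full support on $S$, contradicting uniqueness. Hence $|S|\le r$.

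By Lemma 1(b), applied to the restricted channel, it suffices to select a minimal sufficient set with the claimed probability.

Put $\lambda=1/(nK)$ and give each nonempty set $S$ the weight $\lambda^{|S|}$. The machine discards sets one at a time as they are found to be insufficient. Let $M_0>M_1>\dots>M_l$ be the successive total weights of the remaining sets. The last family consists of the sufficient sets, although the machine does not know when it has been reached. Since $K\ge2$,
$$M_0\le e^{1/K}-1\le1,\qquad M_l\ge\lambda^r .$$

Let $a=1/(1+r\ln(1/\lambda))$. The machine assigns disjoint subintervals of $[0,1]$ to the sets. When the total weight is $M_i$, it increases the share of every remaining $S$ to total length $a\lambda^{|S|}/M_i$. Intervals are never taken back. The total length used is
$$a\Big(1+\sum_{i<l}\frac{M_i-M_{i+1}}{M_i}\Big)\le a\Big(1+\ln\frac{M_0}{M_l}\Big)\le1 .$$
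The coins define a uniform point of $[0,1]$. The machine waits until this point is found in the interior of an assigned interval, and selects the owner of that interval.

Each sufficient $S$ is selected with probability $a\lambda^{|S|}/M_l$. Every sufficient set contains a minimal one, and the supersets of $S$ have total weight at most $\lambda^{|S|}(1+\lambda)^n\le\lambda^{|S|}e^{1/K}$. So the minimal sufficient sets have total weight at least $e^{-1/K}M_l$. The success probability is therefore at least $ae^{-1/K}$. ∎

### E. Discussion

**Remark 2.** Theorem 1 gives $\kappa_0(n,2)=n$, and $\kappa_0(n,m)=2+\binom{n-1}2$ for $m\ge n-1$. Thus at most $2\log_2n$ bits suffice for every output alphabet. In the smallest case considered in [5], with three inputs and two outputs, exactly three hint values are needed.

**Remark 3.** Guessing the hint of Theorem 1 guarantees a success probability of order $1/(rn)$. Theorem 2 replaces $n$ by $\ln n$. The reason is visible in the ladder: removing one of $l$ inputs can defeat any single answer, but may defeat only a fraction $1/l$ of a random answer.

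**Remark 4.** It is asked in [5] whether the extreme points of $\mathcal P_{\rm opt}(W)$ are computable when $W$ is. They are. By Lemma 1(c), each extreme point is the only optimal input on its support, and Lemma 1(b) applies to the restricted channel.

## V. Approximability of an Optimal Input Distribution with Side Information

> **Question 2:** How many hint values are needed when a fixed error $\varepsilon$ is tolerated? Can any algorithm do better than a suitably stopped Blahut-Arimoto iteration?

For $0<\varepsilon<2$, the tight Pinsker bound of Vajda [20], [21] is
$$L(\varepsilon)=\inf_{0<\beta<1-\varepsilon/2}d\big(\beta+\tfrac\varepsilon2\,\big\Vert\,\beta\big).$$
By data processing, $\|p-p'\|\ge\varepsilon$ implies $D(p\Vert p')\ge L(\varepsilon)$. Moreover $L(\varepsilon)\ge\varepsilon^2/2$, and $L(\varepsilon)\sim\varepsilon^2/2$ as $\varepsilon\to0$.

**Theorem 3.** *Fix $0<\varepsilon<2$. There is $c_\varepsilon>0$ such that, for all $n\ge3$ and $m\ge2$,*
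$$c_\varepsilon\ln n\le\frac1{\pi_\varepsilon(n,m)}\le\kappa_\varepsilon(n,m)\le1+\Big\lfloor\frac{\ln n}{L(\varepsilon)}\Big\rfloor.\tag{4}$$
*The upper bound is achieved by a stopping criterion for the iteration (2). If $n\to\infty$ and $m\ge(\ln n)/L(\varepsilon)$, then*
$$\kappa_\varepsilon(n,m)\sim\frac1{\pi_\varepsilon(n,m)}\sim\frac{\ln n}{L(\varepsilon)}.\tag{5}$$

### A. A Stopping Criterion

Define
$$h_t=\ln n-\sum_{s<t}\big(C(W)+D(q_*\Vert q_s)-\ln Z_s\big).$$

**Lemma 6.** *The numbers $h_t$ can be computed from $W$, and*
$$D(p_\infty\Vert p_t)=h_t-H(p_\infty)\longrightarrow0 .$$

*Proof.* By (2),
$$-\ln p_t(x)=\ln n-\sum_{s<t}\big(D(W_x\Vert q_s)-\ln Z_s\big).$$
Average this over any $p\in\mathcal P_{\rm opt}(W)$ and use (1). This gives $-\sum_xp(x)\ln p_t(x)=h_t$, the same value for every optimal $p$. By Lemma 1(b), the value can be computed. The choice $p=p_\infty$ gives the identity, and $p_t\to p_\infty$ gives the limit. ∎

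The error of every iterate is thus known up to the single number $H(p_\infty)\in[0,\ln n]$.

*Proof of the upper bound in (4).* Choose a positive rational $\ell<L(\varepsilon)$ with $\lfloor(\ln n)/\ell\rfloor=\lfloor(\ln n)/L(\varepsilon)\rfloor$. The hint is $j=\lfloor H(p_\infty)/\ell\rfloor$, and the criterion is
$$\text{stop at an index }t\text{ for which }h_t<(j+1)\ell\text{ has been verified.}\tag{6}$$
By Lemma 6, such an index is found, and it satisfies $D(p_\infty\Vert p_t)<\ell$.

The set $\{(\gamma,\beta)\in[0,1]^2:d(\gamma\Vert\beta)\le\ell\}$ is compact, and $2(\gamma-\beta)<\varepsilon$ on it. So there is an $\varepsilon'<\varepsilon$, independent of $W$, with $\|p_\infty-p_t\|\le\varepsilon'$. The machine prints a sufficiently accurate rational approximation of $p_t$. ∎

**Remark 5.** The criterion has a meaning without any hint. Test (6) for all $j\le(\ln n)/\ell$ in parallel, and announce an iterate whenever a smaller $j$ than before passes. There are at most $1+(\ln n)/L(\varepsilon)$ announcements, and the last one is within $\varepsilon$ of $p_\infty$. The machine only fails to know which announcement is the last.

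### B. Lower Bounds in Theorem 3

*Proof of the lower bound in (4).* Fix a rational $\eta\in(\varepsilon,2)$ and an integer $k\ge4/(2-\eta)$, and put $T=\lfloor\log_k(n/2)\rfloor$. Start with two groups of $k^T$ inputs, with vectors $e_1$ and $-e_1$. All other inputs have $v_x=e_1$ and $\mu_x=1/2$.

In each step, split the remaining members of each group into $k$ equal parts. The $i$th successor keeps the $i$th part of both groups and lowers $\mu_x$ slightly on the other parts. The optimal inputs of the $k$ successors are supported on $k$ disjoint sets.

A distribution within $\eta$ of the $i$th optimal set must give the $i$th of these sets mass at least $1-\eta/2$. This is possible for at most $2/(2-\eta)\le k/2$ indices. All gains are therefore $1/2$, and Lemma 3 gives $1/\pi_\varepsilon\ge1+T/2\ge\frac12\log_kn$. ∎

To reach the sharp constant, each step must shift probability mass without discarding inputs. The following lemma, proved in Appendix B, keeps the resulting constraints compatible.

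**Lemma 7.** *Let $J\subset\mathbb Z_k$ and $\beta=|J|/k>0$. Let $\gamma\in(\beta,1)$ be rational and let $R>d(\gamma\Vert\beta)$. For all large $T$ with $\gamma T\in\mathbb N$, there is a set $U\subseteq\mathbb Z_k^T$ with $|U|\le e^{RT}$ and the following property. For every $a\in\mathbb Z_k^T$, some distribution on $U$ gives mass exactly $\gamma$ to each of the sets $\{u\in U:u_t-a_t\in J\}$, $1\le t\le T$.*

*Proof of (5).* Fix $R>L(\varepsilon)$. Choose rationals $0<\beta<\gamma<1$ with $2(\gamma-\beta)>\varepsilon$ and $d(\gamma\Vert\beta)<R$, and write $\beta=|J|/k$ with $J\subset\mathbb Z_k$. Let $\xi\in(0,1)$ be a rational so small that
$$\eta=2(\gamma-\beta)-6\xi>\varepsilon,$$
and fix an integer $B\ge\xi^{-6}$.

Let $T$ be the largest integer with $\gamma T\in\mathbb N$ and $Be^{RT}\le n$. Then $T\sim(\ln n)/R$. For large $n$, Lemma 7 applies, and $B+T\le(\ln n)/L(\varepsilon)\le m$.

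**The ladder.** Use $B$ *blocks* of inputs $\{i\}\times U$, $1\le i\le B$. All other inputs have $v_x=e_1$ and $\mu_x=1/2$. Initially, every input in block $i$ has the vector
$$w_i=\delta_i-\frac1B\sum_{y\le B}\delta_y .$$
These vectors span $E_{B-1}$, and their only relation is $\sum_iw_i=0$. By symmetry, $\tau(w_i)$ does not depend on $i$.

In step $t$, there is one successor for each choice of $(a_{1,t},\dots,a_{B,t})\in\mathbb Z_k^B$. Put
$$S_t=\{(i,u):u_t-a_{i,t}\in J\},$$
and add $\alpha\,(\mathbf 1_{S_t}(x)-\gamma)\,e_{B-1+t}$ to $v_x$ for every $x$ in a block. We admit all rational $\alpha>0$ for which the ratio of any two values $\tau(v_x)$ on the blocks stays below $1+\xi$. This condition is semi-decidable and holds for all small $\alpha$.

After step $t$, the probability vectors $c\in\mathcal C$ are exactly those that give every block mass $1/B$ and satisfy $c(S_1)=\dots=c(S_t)=\gamma$. Such vectors exist, by Lemma 7 applied in each block. By Lemma 2 and the ratio condition, every optimal input is within distance $\xi$ of one of them.

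**The gain.** Fix any $p\in\mathcal P(\mathcal X)$. Let $G$ be the union of the blocks of $p$-mass at most $B^{-1/2}$. Fewer than $\sqrt B$ blocks are omitted, so every $c$ as above satisfies
$$c(S_t\cap G)\ge\gamma-B^{-1/2}\ge\gamma-\xi .$$

For a uniformly random successor, $p(S_t\cap G)$ is a sum of independent contributions of the blocks. Its mean is at most $\beta$. Its variance is at most the sum of the squared masses of the blocks in $G$, hence at most $B^{-1/2}\le\xi^3$. By Chebyshev's inequality, $p(S_t\cap G)\le\beta+\xi$ for a fraction at least $1-\xi$ of the successors. For each such successor $W'$,
$$\operatorname{dist}\big(p,\mathcal P_{\rm opt}(W')\big)\ge2(\gamma-\beta-2\xi)-\xi>\eta .$$

So we have an $\varepsilon$-ladder with $T$ gains equal to $1-\xi$. By Lemma 3,
$$\liminf_{n\to\infty}\frac1{\pi_\varepsilon\ln n}\ge\frac{1-\xi}R .$$
Let $\xi\to0$ and then $R\to L(\varepsilon)$. Together with (4), this proves (5). ∎

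## VI. Conclusion

The non-computability of capacity-achieving input distributions can be measured precisely. For $n\ge3$ inputs and $m\ge2$ outputs, computation to arbitrary precision needs exactly $\Delta+2$ hint values, and the best success probability without a hint is asymptotically $1/(r\ln n)$. For a fixed error, only $\log_2\ln n+O(1)$ bits are missing. They give the Blahut-Arimoto algorithm a stopping criterion, and for $m\ge(\ln n)/L(\varepsilon)$ no other algorithm needs asymptotically fewer hint values.

These are statements about information, and no bound on running time is claimed. The sharp constant in (4) for a fixed output alphabet remains open, as does the behavior when $\varepsilon$ decreases with $n$.

## Appendix

### A. Proof of Lemma 5

The idea is to express the profile through a subspace of an $(n-2)$-dimensional space, and then to count dimensions of flags.

**Normalizing the columns.** Choose a linear form $g$ on $\mathbb C^m$ that is nonzero on all columns of some matrix in $Y_0$. Restrict every $Y_i$ to the dense open subset on which $g$ is nonzero on all columns. For such a matrix $A$, let $\hat A$ be obtained by dividing each column by its value under $g$. This preserves the profile, and the row space of $\hat A$ contains $\mathbf 1=(1,\dots,1)$.

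**Adding a generic row.** For $h\in\mathbb C^n$, put
$$\nu^h_A(S)=\dim\Big\{c\in\mathbb C^S:\hat A_Sc=0,\ \sum_{x\in S}h_xc_x=0\Big\}.$$
Then $\nu_A^h\ge\nu_A$. For fixed $A$, equality holds for all $h$ outside finitely many proper subspaces.

Pick $A_i\in Y_i$ with $\nu_{A_i}=\nu_{Y_i}$. Choose $h\notin\mathbb C\mathbf 1$ such that $\nu^h_{A_i}=\nu_{A_i}$ for all $i$. On $Y_i$ we have $\nu^h_A\ge\nu_A\ge\nu_{Y_i}$, with equality at $A_i$. By semicontinuity, $\nu_A^h=\nu_{Y_i}$ on a dense open subset of $Y_i$.

Let $Q=\mathbb C^n/\operatorname{span}(\mathbf 1,h)$, and let $V(A)$ be the image in $Q$ of the row space of $\hat A$. Then $\dim Q=n-2$ and $\dim V(A)\le r-1$. The subspace $V(A)$ determines the span of $h$ and the rows of $\hat A$, so it determines $\nu^h_A$.

**Passing to Grassmannians.** Let $d_i$ be the generic dimension of $V(A)$ on $Y_i$. Let $\Gamma_i\subseteq\operatorname{Gr}(d_i,Q)$ be the closure of the set of subspaces $V(A)$, $A\in Y_i$, of this dimension. It is irreducible.

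Every member of $\Gamma_i$ is contained in a member of $\Gamma_{i+1}$. To see this, consider the closed set
$$\{(A,V')\in Y_{i+1}\times\Gamma_{i+1}:V(A)\subseteq V'\}.$$
Its projection to $Y_{i+1}$ is dense, and it is closed because $\Gamma_{i+1}$ is projective. So the projection contains $Y_i$. This proves the claim for a dense subset of $\Gamma_i$, and projectivity extends it to all of $\Gamma_i$. In particular, $d_i\le d_{i+1}$.

**Counting flags.** Let $F_i$ be the variety of flags $V_1\subset\dots\subset V_{d_i}$ in $Q$ with $\dim V_l=l$ and $V_{d_i}\in\Gamma_i$. It is a point if $d_i=0$, and in general
$$\dim F_i=\dim\Gamma_i+\binom{d_i}2 .$$
Every flag in $F_i$ extends to a flag in $F_{i+1}$, so $\dim F_i\le\dim F_{i+1}$.

If $d_i=d_{i+1}$, then $\Gamma_i\subseteq\Gamma_{i+1}$, and this inclusion is strict. Otherwise the dense open subsets of $Y_i$ and $Y_{i+1}$ found above would have dense constructible images in the same irreducible variety. These images would meet, which would give $\nu_{Y_i}=\nu_{Y_{i+1}}$. Hence $\dim F_i<\dim F_{i+1}$ in this case.

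The nonnegative integer $d_i+\dim F_i$ therefore increases strictly with $i$. The variety of all flags of length $d$ in $Q$ has dimension $\sum_{l=1}^d(n-2-l)$. Consequently,
$$j\le d_j+\dim F_j\le\sum_{l=1}^{d_j}(n-1-l)\le\sum_{l=1}^{r-1}(n-1-l)=\Delta .\qquad∎$$

### B. Proof of Lemma 7

Let $U$ consist of $N=\lfloor e^{RT}\rfloor$ independent uniform samples from $\mathbb Z_k^T$, and fix $a$. The vectors
$$b(u)=\big(\mathbf 1\{u_t-a_t\in J\}\big)_{t\le T}$$
of the samples are independent, and each has independent Bernoulli$(\beta)$ entries. We need $\gamma\mathbf 1$ to lie in their convex hull. If it does not, some closed half-space contains $\gamma\mathbf 1$ and none of the vectors.

The cyclic shifts of a binary vector with $\gamma T$ ones average to $\gamma\mathbf 1$. So a closed half-space containing $\gamma\mathbf 1$ contains at least a fraction $1/T$ of the vectors of this type. The type has probability at least $e^{-Td(\gamma\Vert\beta)}/(T+1)^2$ by [19, Ch. 2]. Hence the half-space has probability at least $e^{-Td(\gamma\Vert\beta)}/(T+1)^3$.

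Half-spaces cut out at most $2^{(T+1)^2}$ subsets of $\{0,1\}^T$; see [22]. By the union bound over these subsets and over $a$, the probability that $U$ fails is at most
$$k^T\,2^{(T+1)^2}\exp\Big(-\frac{Ne^{-Td(\gamma\Vert\beta)}}{(T+1)^3}\Big).$$
This tends to zero because $R>d(\gamma\Vert\beta)$. ∎
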